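\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\mainmatter
\title{Maximin Shares for Two Groups of Agents:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Maximin Shares for Two Groups of Agents: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
Two groups of agents divide a set of indivisible goods, and each agent
evaluates her group's bundle with her own nonnegative additive utility
function. Suksompong determined the group sizes for which every agent can be
guaranteed a positive fraction of her maximin share, and gave lower and upper
bounds on the best such fraction. We give a short, self-contained proof of this
theorem with all of its bounds. Apart from the two smallest cases, which follow
from cut-and-choose arguments, every lower bound comes from one experiment:
color the goods at random with $t$ colors and hand one color to the smaller
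group. We also show that the best fraction for $n$ agents facing a single agent
is $\Theta(1/\sqrt{n})$.
\end{abstract}

\section{Introduction}

When goods are indivisible, an agent cannot always be given her proportional
share. Budish \cite{Budish} proposed a more modest benchmark, the \emph{maximin
share}: the utility that she can secure by cutting the goods into one bundle
per recipient and choosing last. For individual recipients with additive
utilities, the full maximin share may be out of reach, but a constant fraction
of it is always attainable \cite{KPW}.

Suksompong \cite{Suk} asked what happens when the recipients are \emph{groups}
whose members share a bundle but disagree about its value. His main theorem
concerns two groups of sizes $n_1\ge n_2$. It says that a positive fraction of
the maximin share can be guaranteed exactly when $n_2=1$ or
$(n_1,n_2)\in\{(2,2),(3,2)\}$, and it bounds the best fraction in each case.
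The proof uses two unrelated algorithms. For $n_2=1$, it removes valuable goods
in two stages and then runs a round-robin procedure, relying on two lemmas from
earlier work. For $(2,2)$ and $(3,2)$, it overlays the maximin partitions of
all agents and carries out a case analysis on the resulting 16 or 32 cells.

Later work on envy-freeness up to one good (EF1) gives another route to part of
the theorem, because for two groups EF1 implies half of the maximin share
\cite{ABM,SS}. EF1 allocations exist for sizes $(2,2)$, as shown by Bu et al.\
\cite{Bu} and, by rounding a linear program, by G\"olz and Yaghoubizade
\cite{GY}. Alipour and Jafari \cite{AJ} extended this to any five agents by
settling a conjecture on the chromatic number of generalized Kneser graphs. The
best fraction for $(2,2)$ and $(3,2)$ is therefore known to be $1/2$. This
route needs heavier tools, and it cannot give the whole theorem, since EF1 may
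fail for sizes $(6,1)$ \cite{KSV}.

The work closest to ours in method is that of Manurangsi and Suksompong
\cite[Section~5]{MS}, who study an \emph{ordinal} relaxation of the maximin
share. They allocate each good by a fair coin, bound the probability that a
given agent is satisfied, and finish with Kleitman's correlation inequality
\cite{Kleitman} and a union bound. We borrow this outline.

\subsection{Our Results}

We reprove the two-group theorem of \cite{Suk} (Theorem~\ref{thm:main}) without
either of its algorithms. For additive utilities and an integer $t\ge2$, we
show that every agent can be given $1/t$ of her maximin share whenever
\begin{equation}\label{eq:key}
\Bigl(1-\frac1{t^2}\Bigr)^{n_1}
+\Bigl(1-\Bigl(1-\frac1t\Bigr)^{2}\Bigr)^{n_2}>1 .
\end{equation}
The cases $(2,2)$, $(3,2)$, and $(n_1,1)$ with $n_1\ge3$ follow by substituting
$t=2$, $t=3$, and $t=\lceil n_1/2\rceil$. The remaining positive cases, $(1,1)$
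and $(2,1)$, take a few lines of cut-and-choose.

What we add to the outline of \cite{MS} is a biased coin, analyzed through the
symmetry among $t$ colors. The bias matters: for a fair coin ($t=2$), the left
side of \eqref{eq:key} is $63/64$ at $(3,2)$, and it is below $1$ at $(n_1,1)$
for all $n_1\ge5$.

Our lower bounds match or exceed those of \cite{Suk}
(Table~\ref{tab:bounds}), although our $1/3$ for $(3,2)$ is weaker than the
$1/2$ that follows from \cite{AJ}. The upper bounds were already simple, and we
verify them for completeness. The two instances with three goods follow
Segal-Halevi and Suksompong \cite{SS}; the others are from \cite{Suk}.

As a by-product, we show that the best fraction for sizes $(n,1)$ is
$\Theta(1/\sqrt n)$ (Theorem~\ref{thm:sqrt}), which answers a question raised
in \cite{Suk}. All of our statements concern the existence of allocations for
two groups. We do not revisit the remarks on running time or the results on
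three or more groups in \cite{Suk}.

\section{Preliminaries}

A finite set of goods $G=\{g_1,\dots,g_m\}$ is to be divided between groups
$A_1$ and $A_2$ of sizes $n_1\ge n_2\ge1$. Each agent $a$ has a utility
$u_a(g)\ge0$ for each good $g$, and $u_a(X)=\sum_{g\in X}u_a(g)$ for
$X\subseteq G$. We specify an agent by the vector $(u_a(g_1),\dots,u_a(g_m))$.
An \emph{allocation} is a partition $(G_1,G_2)$ of $G$; it gives utility
$u_a(G_i)$ to each $a\in A_i$.

\begin{definition}
The \emph{maximin share} of agent $a$ is
\[
\mu_a=\max_{X\subseteq G}\,\min\{u_a(X),\,u_a(G\setminus X)\},
\]
and a pair $(X,G\setminus X)$ attaining the maximum is a \emph{maximin
partition} of $a$. We write $\alpha(n_1,n_2)$ for the largest $\alpha\in[0,1]$
such that every instance with these group sizes has an allocation giving each
agent $a$ utility at least $\alpha\mu_a$.
\end{definition}

Thus both parts of a maximin partition of $a$ are worth at least $\mu_a$ to
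her, and $\mu_a\le u_a(G)/2$. Adding agents to either group changes nobody's
maximin share, so a negative example for some sizes extends to all larger
sizes.

We say that an agent \emph{wants the pair} $\{g,h\}$ if she has utility $1$ for
each of these two goods and $0$ for all others. Her maximin share is then $1$.

\section{Two Groups of Agents}

Our goal is the following theorem. Let $f(n)$ be the largest integer $\ell$
with $\binom{\ell}{2}\le n$, so that $f(n)\ge\lfloor\sqrt{2n}\rfloor$.

\begin{theorem}[Suksompong \cite{Suk}]\label{thm:main}
For two groups of $n_1\ge n_2$ agents with nonnegative additive utilities,
$\alpha(n_1,n_2)>0$ if and only if $n_2=1$ or $(n_1,n_2)\in\{(2,2),(3,2)\}$. In
these cases the bounds in the middle column of Table~\ref{tab:bounds} hold. In
every other case, there is an instance with four goods in which each allocation
gives zero utility to some agent whose maximin share is positive.
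\end{theorem}

\begin{table}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Group sizes} & \textbf{Bounds of \cite{Suk}} &
\textbf{Lower bound proved here}\\ \hline
$(1,1)$ & $\alpha=1$ & $1$ (Section~\ref{sec:cut})\\ \hline
$(2,1)$ & $2/3\le\alpha\le3/4$ & $2/3$ (Theorem~\ref{thm:twoone})\\ \hline
$(n_1,1)$, $n_1\ge3$ & $2/(n_1+1)\le\alpha\le1/\lfloor f(n_1)/2\rfloor$ &
$1/\lceil n_1/2\rceil$ (Theorem~\ref{thm:manyone})\\ \hline
$(2,2)$ & $1/8\le\alpha\le1/2$ & $1/2$ (Theorem~\ref{thm:small})\\ \hline
$(3,2)$ & $1/16\le\alpha\le1/2$ & $1/3$ (Theorem~\ref{thm:small})\\ \hline
\end{tabular}
\vspace{3mm}
\caption{The sizes for which $\alpha=\alpha(n_1,n_2)$ is positive. Each upper
bound is proved together with the corresponding lower bound. In \cite{Suk} the
third row is also stated for $n_1=2$, where it follows from the second row.}
\label{tab:bounds}
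\end{table}

\subsection{Large Groups: No Positive Ratio}

Two examples cover all sizes that are missing from the table.

\begin{proposition}\label{prop:zero}
Suppose that $n_1\ge4$ and $n_2\ge2$, or that $n_1\ge n_2\ge3$. Then there is
an instance with four goods in which each allocation gives zero utility to some
agent whose maximin share is $1$.
\end{proposition}

\begin{proof}
It suffices to treat the sizes $(4,2)$ and $(3,3)$.

For $(4,2)$, let the agents of $A_2$ want $\{g_1,g_2\}$ and $\{g_3,g_4\}$, and
let the agents of $A_1$ want the other four pairs. A bundle that meets both
$\{g_1,g_2\}$ and $\{g_3,g_4\}$ contains one of the other four pairs. Hence, if
both agents of $A_2$ have positive utility, some agent of $A_1$ has none.

For $(3,3)$, let the agents of each group want the three pairs in
$\{g_1,g_2,g_3\}$. Some group receives at most one of these three goods, and so
it misses the pair of one of its members. \qed
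\end{proof}

\subsection{Approximation via Cut-and-Choose}\label{sec:cut}

For sizes $(1,1)$, one agent proposes her maximin partition and the other takes
the part that she prefers. Both obtain their maximin shares, so
$\alpha(1,1)=1$; this is standard \cite{BL}. A small variation handles $(2,1)$.

\begin{theorem}\label{thm:twoone}
We have $2/3\le\alpha(2,1)\le3/4$.
\end{theorem}

\begin{proof}
For the upper bound, let $A_1$ consist of $(3,1,2,2)$ and $(2,3,2,1)$, and
$A_2$ of $(3,2,2,1)$. All maximin shares are $4$. For everyone to get more than
$3$, each group needs two goods. The first agent rules out $\{g_2,g_3\}$ and
$\{g_2,g_4\}$ as $G_1$, the second rules out $\{g_1,g_4\}$ and $\{g_3,g_4\}$,
and the third rules out $\{g_1,g_2\}$ and $\{g_1,g_3\}$. No pair remains.

For the lower bound, let $A_2=\{b\}$, and call a bundle \emph{cheap} if $b$
values it below $u_b(G)/3$. Any other bundle is worth at least $2\mu_b/3$ to
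her. Fix a maximin partition for each agent of $A_1$. If both partitions have a
cheap part, give $A_1$ the union of these two parts. Otherwise one agent's
partition has no cheap part, and we let her partner choose which of its parts
goes to $A_1$. Either way, both agents of $A_1$ obtain their full maximin
shares, and the bundle left for $b$ is not cheap. \qed
\end{proof}

\subsection{Approximation via Random Coloring}

All remaining lower bounds come from \eqref{eq:key}, which we establish with
two lemmas. The first is a consequence of the Harris--Kleitman inequality
\cite{Harris,Kleitman}. We prove it directly, fixing one good at a time as in
the method of conditional expectations.

\begin{lemma}\label{lem:product}
Fix a target utility for each agent. Send each good independently to $A_2$ with
probability $p$, and otherwise to $A_1$. Let $s_a$ be the probability that
agent $a$ gets at least her target. If
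\[
\Psi:=\prod_{a\in A_1}s_a+\prod_{a\in A_2}s_a>1,
\]
then some allocation gives every agent at least her target.
\end{lemma}

\begin{proof}
Give each good $g$ its own probability $p_g$, initially $p$. As a function of a
single $p_g\in[0,1]$, each $s_a$ is nonnegative and affine, with slope at most
$0$ if $a\in A_1$ and at least $0$ if $a\in A_2$. A product of nonnegative
affine functions whose slopes have the same sign has a nonnegative second
derivative. Hence $\Psi$ is convex in $p_g$, and we can move $p_g$ to $0$ or
$1$ without decreasing $\Psi$. Do this for each good in turn. The allocation is
now deterministic, so every $s_a$ is $0$ or $1$. Since $\Psi>1$, all of them
are $1$. \qed
\end{proof}

\begin{lemma}\label{lem:color}
Let $t\ge2$ be an integer, and allocate the goods at random as above with
$p=1/t$. Then each $a\in A_1$ gets less than $\mu_a/2$ with probability at most
$1/t^2$, and each $a\in A_2$ gets less than $\mu_a/t$ with probability at most
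$(1-1/t)^2$. Consequently, \eqref{eq:key} implies $\alpha(n_1,n_2)\ge1/t$.
\end{lemma}

\begin{proof}
Color the goods independently and uniformly with $t$ colors, one of them red,
and give the red goods to $A_2$. Fix an agent $a$ and a bundle $X$. In every
coloring, at most one color class of $X$ is worth more than $u_a(X)/2$, and at
least one is worth $u_a(X)/t$ or more. By symmetry among the colors,
\[
\Pr\Bigl[u_a(X\cap G_2)>\frac{u_a(X)}{2}\Bigr]\le\frac1t,
\qquad
\Pr\Bigl[u_a(X\cap G_2)<\frac{u_a(X)}{t}\Bigr]\le1-\frac1t .
\]
An agent $a\in A_1$ gets less than $\mu_a/2$ only if the first event occurs for
both parts $X$ of her maximin partition. An agent $a\in A_2$ gets less than
$\mu_a/t$ only if the second event occurs for both parts of hers. The two parts
are disjoint and hence colored independently, which gives the two bounds. The
last claim is Lemma~\ref{lem:product} with targets $\mu_a/t$. \qed
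\end{proof}

It remains to choose $t$.

\begin{theorem}\label{thm:manyone}
For $n_1\ge3$,
\[
\frac{2}{n_1+1}\le\frac{1}{\lceil n_1/2\rceil}\le\alpha(n_1,1)
\le\frac{1}{\lfloor f(n_1)/2\rfloor}.
\]
\end{theorem}

\begin{proof}
For the upper bound, take $\ell=f(n_1)$ goods, and let every pair be wanted by
some agent of $A_1$. The single agent values each good at $1$, so her maximin
share is $\lfloor\ell/2\rfloor$. If she receives more than one good, some agent
who wants a pair gets utility $0$.

For the lower bound, take $t=\lceil n_1/2\rceil\ge2$. Bernoulli's inequality
gives $(1-1/t^2)^t>1-1/t$. Hence
$(1-1/t^2)^{n_1}\ge(1-1/t^2)^{2t}>(1-1/t)^2$, which is \eqref{eq:key} for
$n_2=1$. \qed
\end{proof}

\begin{theorem}\label{thm:small}
We have $\alpha(2,2)=1/2$ and $1/3\le\alpha(3,2)\le1/2$.
\end{theorem}

\begin{proof}
For the upper bounds, let each group contain the agents $(2,1,1)$ and
$(1,2,1)$, whose maximin shares are $2$. Some group receives at most one of the
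three goods, and then one of these two members has utility at most $1$.

For the lower bounds, \eqref{eq:key} holds at $(2,2)$ with $t=2$ and at $(3,2)$
with $t=3$, because
\[
\Bigl(\frac34\Bigr)^2+\Bigl(\frac34\Bigr)^2=\frac98
\qquad\text{and}\qquad
\Bigl(\frac89\Bigr)^3+\Bigl(\frac59\Bigr)^2=\frac{737}{729}
\]
both exceed $1$. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{A Large Group and a Single Agent: The Order of the Ratio}

The next result is not needed for Theorem~\ref{thm:main}. It shows that the
upper bound in Theorem~\ref{thm:manyone} is tight up to a constant factor. We
use Cantelli's inequality: a random variable $W$ with variance $\sigma^2$
satisfies $\Pr[W\le\mathbb{E}W-\lambda]\le\sigma^2/(\sigma^2+\lambda^2)$ for
every $\lambda>0$.

\begin{theorem}\label{thm:sqrt}
For every $n\ge1$ we have $\alpha(n,1)\ge1/\lceil\sqrt{3n}\,\rceil$. Hence
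$\alpha(n,1)=\Theta(1/\sqrt n)$.
\end{theorem}

\begin{proof}
The upper bound $O(1/\sqrt n)$ follows from Theorem~\ref{thm:manyone} and
$f(n)\ge\lfloor\sqrt{2n}\rfloor$.

For the lower bound, let $t=\lceil\sqrt{3n}\,\rceil\ge2$ and $A_2=\{b\}$. If
$u_b(G)=0$, give everything to $A_1$. Otherwise scale so that $u_b(G)=2$, and
thus $\mu_b\le1$. If $b$ values some good at $1/t$ or more, give her that good
alone. Every agent of $A_1$ then keeps a whole part of her maximin partition.

If there is no such good, use the random allocation of Lemma~\ref{lem:color}.
The utility $W$ of $b$ has mean $2/t$ and variance at most
$\sum_g u_b(g)^2/t<2/t^2$. Cantelli's inequality with $\lambda=1/t$ gives
$\Pr[W\le1/t]<2/3$. By Lemma~\ref{lem:color}, the probability that some
$a\in A_1$ gets less than $\mu_a/2$ is at most $n/t^2\le1/3$. With positive
probability neither event occurs, and then every agent $a$ gets at least
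$\mu_a/t$. \qed
\end{proof}

\section{Conclusion and Future Work}

Outside the two smallest cases, the positive part of the two-group theorem
rests on one observation: a maximin partition gives each agent two independent
chances to be satisfied by a random allocation. The group sizes only determine
how to bias the coin.

Our argument leaves several questions. It does not determine $\alpha(2,1)$, and
it places $\sqrt n\,\alpha(n,1)$ only between $1/\sqrt3-o(1)$ and
$\sqrt2+o(1)$. For sizes $(3,2)$, the fair coin misses \eqref{eq:key} by just
$1/64$, and it would be interesting to know whether a refinement gives an
equally short proof of the optimal ratio $1/2$. Finally, one can ask whether
random coloring also simplifies the known guarantees for three or more groups.

\end{document}
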